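# Identifying the RoPE Frequencies a Language Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

The frequencies of rotary position embeddings (RoPE) are routinely rescaled, replaced or dropped. We ask which languages survive such a change in fully uniform, finite-precision soft-attention transformers. We show that every language recognized under some schedule has a canonical *spectrum*: a group of frequencies that a schedule must generate, and a finite set of frequencies that it must contain up to commensurability. A schedule recognizes the language if and only if it meets both requirements. This determines all inclusions and intersections between RoPE classes, whereas earlier work characterized their regular members. At head dimension 128, base $10^6$ is strictly more expressive than base $10^4$. Bases $10^4$ and $5\cdot10^5$ are incomparable, and share exactly the languages of a single rotary pair. The second requirement persists beyond soft attention: we prove a Cobham-type intersection theorem for arbitrary finite-state machines that read rounded rotations.

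## 1 Introduction

RoPE (Su et al., 2023) turns each pair of query and key coordinates by an angle proportional to the position. The tuple of angular frequencies is called the *schedule*, and model builders revise it often. Its base was raised from $10^4$ to $10^6$ in Code Llama (Rozière et al., 2023) and to $5\cdot10^5$ in Llama 3 (Grattafiori et al., 2024). Position interpolation divides the schedule by a constant (Chen et al., 2023), and partial RoPE sets some entries to zero (Barbero et al., 2025).

Existing characterizations do not tell these schedules apart. Without positional encodings, finite-precision transformers recognize the languages of past temporal logic, $\mathbf{LTL}[\mathbf P]$ (Li and Cotterell, 2025). Jerad et al. (2026) show that periodic schedules add exactly the modular predicates. For conventional schedules they give a length-bounded construction, and their experiments suggest that the best base depends on the task. Li et al. (2026) determine the *regular* languages of every schedule. These depend on a single integer, which equals 1 whenever the frequencies are algebraic. They also show that non-regular languages occur. To our knowledge, it has not been asked how the full classes of two schedules relate.

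We answer this question from the side of the language. We attach to each recognizable language $L$ a group $G(L)$ of angles and a finite set $\Lambda(L)$ of *directions*, which are commensurability classes of angles. A schedule recognizes $L$ exactly when it generates $G(L)$ and has an angle in every direction of $\Lambda(L)$ (Theorem 2). Comparing schedules then becomes arithmetic, as Table 1 illustrates. We also show that no finite-state mechanism can supply a missing direction (Theorem 8).

| Base | Rotary pairs needed for the whole class | Relation to base $10^4$ |
|---|---|---|
| $10^4$ | 16 of 64 | equal |
| $10^6$ | 32 of 64 | strictly larger |
| $5\cdot10^5$ | 64 of 64 | incomparable; the intersection is the class of the single angle 1 |

*Table 1: Conventional schedules at head dimension 128 (§4.4).*

The closest ideas come from automata with advice (Kruckman et al., 2012). Douéneau-Tabot (2018) compares advice strings by the languages they make recognizable. Fijalkow and Paperman (2017) define a least predicate for a language, up to definability in monadic second-order logic. That notion is too coarse for transformers, which cannot compute every predicate so definable. Theorem 8 is modeled on Cobham's (1969) theorem that a set of integers recognized in two multiplicatively independent bases is eventually periodic.

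## 2 Preliminaries

We fix a finite nonempty alphabet $\Sigma$ and write $u^{-1}L=\{v: uv\in L\}$. We let $\mathbb N=\{0,1,\dots\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

### 2.1 Temporal Logic and Clocked Automata

Formulas of $\mathbf{LTL}[\mathbf P]$ are built from symbol tests $\pi_\sigma$, Boolean connectives and $\mathbf P$. The formula $\mathbf P\psi$ holds at $n$ if $\psi$ holds at some $j$ with $1\le j<n$. A string of length $N$ is accepted if the formula holds at $N+1$.

A **predicate algebra** $\mathcal B$ is a Boolean algebra of subsets of $\mathbb N$ that contains the finite sets and is closed under the shifts $S\mapsto\{n:n+k\in S\}$, $k\in\mathbb Z$. The logic $\mathbf{LTL}[\mathbf P,\mathcal B]$ has an additional atom "$n\in S$" for each $S\in\mathcal B$. The logic $\mathbf{LTL}[\mathbf P,\mathtt{MOD}_m]$ has atoms for the residue classes modulo $m$. A finite-valued sequence is **$\mathcal B$-measurable** if its level sets lie in $\mathcal B$.

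**Clocked automata.** A **$\mathcal B$-automaton** has a finite state set $Q$, an initial state, and a $\mathcal B$-measurable **clock** $c_n=(\delta_n,F_n)$, where $\delta_n\colon Q\times\Sigma\to Q$ and $F_n\subseteq Q$. At time $n$, that is, after $n$ symbols, it accepts if its state is in $F_n$, and it reads the next symbol using $\delta_n$. We write $L(q,n)$ for the language accepted from state $q$ at time $n$. The automaton is **ordered** if $Q$ has a linear order with $\delta_n(q,\sigma)\ge q$ for all $n,q,\sigma$.

### 2.2 Transformers

We use the setting of Jerad et al. (2026), in which ideal rotations are rounded, as formalized by Li et al. (2026, Definitions 3.1–3.5).

**Finite precision.** A precision regime consists of a finite set $\mathbb F\subset\mathbb R\cup\{\pm\infty\}$ containing $0,1,\infty$ and a nondecreasing rounding map $\operatorname{rd}$ onto $\mathbb F$. The map fixes $\mathbb F$ and sends all large enough reals to $\infty$. We set $x/\infty=0$.

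**Soft attention.** A **schedule** is a tuple $\Theta=(\theta_1,\dots,\theta_M)\in\mathbb T^M$. The matrix $\widehat R_n$ is block diagonal, and its $d$-th block is the rotation by $n\theta_d$, rounded entrywise. The input $\text{BOS}\,w\,\text{EOS}$ occupies positions $0,\dots,N+1$. Given representations $x_n$ with entries in $\mathbb F$, a head computes, for $j<n$,

$$\mathbf q_n=\operatorname{rd}(\widehat R_n\mathsf Q(x_n)),\qquad \mathbf k_j=\operatorname{rd}(\widehat R_j\mathsf K(x_j)),\qquad s_{nj}=\operatorname{rd}\langle \mathbf q_n,\mathbf k_j\rangle,$$

$$e_{nj}=\operatorname{rd}\exp\big(s_{nj}-\max_{i<n}s_{ni}\big),\qquad \alpha_{nj}=\operatorname{rd}\Big(e_{nj}\Big/\operatorname{rd}\sum_{i<n}e_{ni}\Big).$$

It returns $\operatorname{rd}\sum_{j<n}\alpha_{nj}\mathsf V(x_j)$. The maps $\mathsf Q,\mathsf K,\mathsf V$, the position-wise updates and the readout at EOS are arbitrary functions between finite sets.

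One set of parameters serves all lengths. We write $\mathbf{SMAT}[\Theta]$ for the languages recognized under $\Theta$, over all depths, widths, numbers of heads and precision regimes. A **RoPE language** is a member of some $\mathbf{SMAT}[\Theta]$.

### 2.3 Groups, Directions and Arcs

An angle is **rational** if it has finite order in $\mathbb T$. Two irrational angles $\theta,\eta$ have the same **direction** if $a\theta=b\eta$ in $\mathbb T$ for some nonzero integers $a,b$. A schedule determines three objects:

- $G(\Theta)$ is the subgroup of $\mathbb T$ generated by its angles.
- $\Lambda(\Theta)$ is the set of directions of its irrational angles.
- $\mathcal B(\Theta)$ is the Boolean algebra generated by the finite sets and the **arc predicates** $\{n:n\theta_d\in I\}$, where $I\subseteq\mathbb T$ is an arc, possibly a single point.

A shift only rotates the arcs, so $\mathcal B(\Theta)$ is a predicate algebra.

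## 3 A Characterization of $\mathbf{SMAT}[\Theta]$

We first describe the class of one schedule at all lengths. The full proof is in Appendix B.

**Theorem 1.** *For every schedule $\Theta$, we have $\mathbf{SMAT}[\Theta]=\mathbf{LTL}[\mathbf P,\mathcal B(\Theta)]$. This is also the class of languages of ordered $\mathcal B(\Theta)$-automata.*

**From transformers to automata.** This direction follows from known arguments. A layer depends on its prefix only through counts capped at a threshold (Li et al., 2026). The counts never decrease, so they form the state of an ordered automaton.

**From logic to transformers.** Following Jerad et al. (2026), we read the phase by attending to BOS. Li et al. (2026) use such heads to locate the phase approximately, and at logarithmic precision they cancel rotations by counter-rotating queries and keys. We combine these ideas with a rounding regime in which arc endpoints are detected exactly. No unrotated subspace is needed.

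## 4 The Spectrum of a Language

A transformer may use frequencies that its language does not need. Our main result identifies those that it does need. The proofs for this section are in Appendix C.

**Theorem 2 (Spectrum).** *Every RoPE language $L$ has a finitely generated group $G(L)\subseteq\mathbb T$ and a finite set $\Lambda(L)$ of directions such that, for every schedule $\Theta$,*

$$L\in\mathbf{SMAT}[\Theta]\iff G(L)\subseteq G(\Theta)\ \text{ and }\ \Lambda(L)\subseteq\Lambda(\Theta).$$

The next two subsections construct this pair from $L$ alone.

### 4.1 From Languages to Sets of Positions

For an infinite string $\mathbf w$ and a finite string $v$, the corresponding **trace** of $L$ is

$$\{n\in\mathbb N:\mathbf w_1\cdots\mathbf w_n\,v\in L\}.$$

For example, let $L$ contain the strings in which $b$ occurs only at positions $n$ with $\sin n>0$. Its trace for $\mathbf w=aaa\cdots$ and $v=b$ is $\{n:\sin(n+1)>0\}$.

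**Lemma 3.** *Let $L$ be a RoPE language and $\mathcal B$ any predicate algebra. Then $L\in\mathbf{LTL}[\mathbf P,\mathcal B]$ if and only if every trace of $L$ lies in $\mathcal B$.*

Traces reveal the behavior of the states in which an ordered automaton can stay forever. Because rotations recur, a run spends only bounded time in the other states. A new automaton can therefore buffer the input during those stretches and consult traces to decide where to resume.

### 4.2 From Sets of Positions to Frequencies

Let $Z(\Theta)$ be the closure of $\{n\Theta:n\in\mathbb N\}$ in $\mathbb T^M$. A **wall** is a set $\{z\in Z(\Theta):z_d=c\}$ with $\theta_d$ irrational, and its direction is that of $\theta_d$. A **step function** is a finite-valued, locally constant function on the complement of finitely many walls. It **represents** a sequence $(t_n)$ if $f(n\Theta)=t_n$ for all large $n$. We identify sets with their indicator sequences.

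For $S\in\mathcal B(\Theta)$, let $\Lambda(S)$ be the least set of directions that the walls of a representative of $S$ can have. Let $G(S)$ be the group generated by the angles $\lambda$ at which

$$\widehat S(\lambda)=\lim_{N\to\infty}\frac1N\sum_{n<N,\ n\in S}e^{-\mathrm i\lambda n}$$

is nonzero. Thus $G(S)$ records the frequencies of $S$, and $\Lambda(S)$ records the directions in which $S$ jumps.

**Lemma 4.** *Both $G(S)$ and $\Lambda(S)$ are well defined and depend only on $S$. For every schedule $\Theta'$, we have $S\in\mathcal B(\Theta')$ if and only if $G(S)\subseteq G(\Theta')$ and $\Lambda(S)\subseteq\Lambda(\Theta')$.*

The **spectrum** of $L$ is the pair

$$G(L)=\sum_S G(S),\qquad \Lambda(L)=\bigcup_S\Lambda(S),$$

where $S$ ranges over the traces of $L$.

### 4.3 Comparing Schedules

**Corollary 5.** *Let $\Theta$ and $\Theta'$ be schedules.*

1. *$\mathbf{SMAT}[\Theta]\subseteq\mathbf{SMAT}[\Theta']$ if and only if $G(\Theta)\subseteq G(\Theta')$ and $\Lambda(\Theta)\subseteq\Lambda(\Theta')$.*
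2. *$\mathbf{SMAT}[\Theta]\cap\mathbf{SMAT}[\Theta']=\mathbf{LTL}[\mathbf P,\mathcal B(\Theta)\cap\mathcal B(\Theta')]$.*
3. *If the schedules share no direction, this intersection is $\mathbf{LTL}[\mathbf P,\mathtt{MOD}_m]$, where $m$ is the number of rational angles in $G(\Theta)\cap G(\Theta')$.*

**Regular languages are those with no directions.** Li et al. (2026, Theorem 1.4) show that each regular RoPE language lies in some $\mathbf{LTL}[\mathbf P,\mathtt{MOD}_m]$, so it has $\Lambda(L)=\emptyset$. The proof of part 3 gives the converse. The earlier characterizations therefore describe exactly the case $\Lambda(L)=\emptyset$.

**Generating a frequency is weaker than having it.** The schedules $(1,\sqrt2)$ and $(1+\sqrt2,\,1+2\sqrt2)$ generate the same group. They share no direction, so their common languages are just $\mathbf{LTL}[\mathbf P]$. For unary languages, the group alone governs approximation. Define the **error rate** of a transformer as the density of the lengths on which it is wrong.

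**Proposition 6.** *Let $\{a^n:n\in S\}$ be a RoPE language over $\{a\}$. If $\lambda\notin G(\Theta)$, every transformer with schedule $\Theta$ has error rate at least $|\widehat S(\lambda)|$ on it. If $G(S)\subseteq G(\Theta)$, the error rate can be made arbitrarily small.*

### 4.4 Comparing Conventional Bases

The conventional schedule with base $\beta$ and head dimension $2M$ is $(\beta^{-j/M})_{0\le j<M}$. Call a schedule **radical** if each angle is given by a positive real root of a rational number. This covers all rational bases and their rational rescalings.

Two radical angles have the same direction exactly when their ratio is rational. The angles in one direction therefore have a greatest common divisor: the largest real of which they are all integer multiples. Let $\operatorname{red}\Theta$ list these divisors, one per direction.

**Corollary 7.** *Let $\Theta$ and $\Theta'$ be radical.*

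1. *$\mathbf{SMAT}[\Theta]=\mathbf{SMAT}[\operatorname{red}\Theta]$, and no schedule shorter than $\operatorname{red}\Theta$ recognizes this whole class.*
2. *$\mathbf{SMAT}[\Theta]\subseteq\mathbf{SMAT}[\Theta']$ if and only if every angle of $\Theta$ is an integer multiple of an angle of $\operatorname{red}\Theta'$.*
3. *$\mathbf{SMAT}[\Theta]\cap\mathbf{SMAT}[\Theta']=\mathbf{SMAT}[\Theta'']$, where $\Theta''$ lists the least common multiple of the two reduced angles in each shared direction. If no direction is shared, $\Theta''=(0)$.*

We now take $M=64$ and derive Table 1.

**Three quarters of the original schedule are redundant.** For $\beta=10^4$ the angles are $10^{-j/16}$, and the reduced schedule consists of the 16 slowest. For $\beta=10^6$ they are $10^{-3k/32}$, and it consists of the 32 slowest. For $\beta=5\cdot10^5$ they are $2^{-5k/64}5^{-6k/64}$, and all 64 directions differ. The rational ranks 16 and 64 have been noted in other contexts (Zilberman and Rosset, 2026; *Testing rates for rotary transformers*, 2026).

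**Base $10^6$ strictly extends base $10^4$.** Given $j\le63$, choose $k\in\{32,\dots,63\}$ with $3k\equiv2j\pmod{32}$. The ratio of the two angles is $10^{(3k-2j)/32}$. Its exponent is an integer and is at least $-30/32$, so the ratio is an integer. The inclusion is strict because the number of directions grows.

**Base $5\cdot10^5$ shares one rotary pair with base $10^4$.** A rational ratio between their $k$-th and $j$-th angles requires $5k\equiv4j\equiv6k\pmod{64}$, which forces $k=0$. The reduced angles in that direction are $1$ and $10^{-3}$. The intersection is therefore $\mathbf{SMAT}[(1)]$, and neither class contains the other.

## 5 A Finite-State Account of Directions

Changes to the architecture can take it beyond ordered automata. Sliding windows, rightmost hard attention and finite-precision recurrent layers are examples. So is the *sequential rule*, which rounds attention sums after each addition, from left to right.

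All these variants are still $\mathcal B(\Theta)$-automata. For the sequential rule, it suffices to store a running maximum for each possible query, and running sums for each possible query, maximum and normalizer. We write $\mathbf{REG}[\Theta]$ for the languages of arbitrary $\mathcal B(\Theta)$-automata.

**Theorem 8.** *Let $\Theta_0$ consist of $0$ and those angles of $\Theta$ whose direction lies in $\Lambda(\Theta')$. Then*

$$\mathbf{REG}[\Theta]\cap\mathbf{REG}[\Theta']=\mathbf{REG}[\Theta_0].$$

*In particular, schedules with no common direction share only the regular languages, and $\mathbf{REG}[\Theta]\subseteq\mathbf{REG}[\Theta']$ if and only if $\Lambda(\Theta)\subseteq\Lambda(\Theta')$.*

The proof (Appendix D) finds an open set of phases on which the two automata have matching residual languages. There, these languages can jump only across shared directions. A third automaton uses this set as a checkpoint and buffers the input between checkpoints.

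**The separations survive sequential rounding.** The construction for Theorem 1 works under either summation rule. Bases $10^4$ and $5\cdot10^5$ therefore remain incomparable under the sequential rule. Under that rule, the regular languages of an algebraic schedule are the star-free ones (Li et al., 2026, Theorem 1.1). Two algebraic schedules with no common direction thus share exactly the star-free languages.

## 6 Discussion

**Two requirements.** The two parts of the spectrum behave differently. A missing group element forces a constant error rate on some unary language, but a general finite-state machine can supply it if its direction is present. A missing direction may cost arbitrarily little accuracy, but no finite-state machine can supply it exactly.

**Limitations.** Our results concern all lengths, and they address neither training nor the growth in model size when a schedule changes. The sufficiency direction of Theorem 2 uses a tailored value set and rounding downward, while necessity holds in every regime. Table 1 concerns exact frequencies. Frequencies stored as floating-point numbers are rational numbers and share one direction, so Corollary 7 must then be applied to the stored values. Implementations that also round the phase $n\theta_d$ lie outside the model.

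**Architectural implications.** Adding unrotated pairs never changes the class. For a radical schedule, position interpolation by an integer $s\ge2$ strictly enlarges the class, while a non-integer rational $s>1$ gives an incomparable one. At head dimension 8, the seven bases $10^{-12},10^{-8},\dots,10^{12}$ swept by Jerad et al. (2026) all have the same single direction. Their classes form a chain, with reduced angles $1,10^{-3},10^{-6},10^{-9}$, so comparing incomparable classes would take other bases or wider heads. We leave open the exact intersections under the sequential rule when directions are shared.

## A Preliminaries: Rotations and Recurrence

### A.1 The Orbit Closure

Fix $\Theta$, and write $Z=Z(\Theta)$ and $g=\Theta\in Z$. We use three standard facts about compact abelian groups and their rotations (see Walters, 1982, for background).

**(F1)** $Z$ is a closed subgroup of $\mathbb T^M$. The sequence $ng$ is equidistributed for its Haar measure. Every orbit $z+ng$ visits every nonempty open subset of $Z$ with bounded gaps.

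**(F2)** Evaluation at $g$ identifies the characters $Z\to\mathbb T$ with $G(\Theta)$. We write $\chi_\eta$ for the character with $\chi_\eta(g)=\eta$. If $\Theta'$ is a subtuple of $\Theta$, the projection $\operatorname{pr}\colon Z\to Z(\Theta')$ is an open surjection, and $\chi_\eta$ vanishes on its kernel $H$ exactly when $\eta\in G(\Theta')$.

**(F3)** $Z$ has finitely many components, and the component of $0$ is a torus with tangent space $V\subseteq\mathbb R^M$. The differential of $\chi_\eta$ vanishes exactly when $\eta$ is rational, and these differentials form a lattice in $V^*$.

A **box** is a product of arcs. A small open box around $z\in Z$ meets $Z$ in a translate of a convex open subset of $V$. We call such an intersection a **chart**.

By (F3), a wall that meets a chart does so in a hyperplane. Walls of different directions are not parallel, because proportional vectors in a lattice are rationally proportional. Each wall has measure zero and contains $ng$ for at most one $n$.

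A step function $f$ on $Z(\Theta')$ **lifts** to the $H$-invariant step function $f\circ\operatorname{pr}$. Conversely, an $H$-invariant step function whose walls all use coordinates of $\Theta'$ is such a lift, because $\operatorname{pr}$ is open.

### A.2 Step Functions

Call a sequence **recurrent from $n_0$** if every finite block of its tail from $n_0$ occurs in that tail with bounded gaps. The recurrence of rotation codings is classical (see Berthé et al., 2023).

**Lemma A.1.** *A finite-valued sequence is $\mathcal B(\Theta)$-measurable if and only if a step function on $Z$ represents it. Any two representatives agree wherever both are defined. Every such sequence is recurrent from some $n_0$.*

*Proof.* An arc condition on an irrational coordinate is locally constant off at most two walls. A rational coordinate takes finitely many values on $Z$ and is locally constant. Measurable sequences therefore have representatives.

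Conversely, cover $Z$ by finitely many charts. The walls of a step function $f$ cut each chart into finitely many convex cells, each the intersection of $Z$ with a box. The function is constant on each cell, so any sequence it represents is measurable.

Two representatives agree on a tail of the orbit, which is dense. Finally, choose $n_0$ so that $f(ng)$ is defined and equals the $n$-th term for all $n\ge n_0$. The block of a given length at time $n\ge n_0$ reappears at every $n'\ge n_0$ with $n'g$ close enough to $ng$. By (F1), such times have bounded gaps. ∎

**Lemma A.2 (Removing walls).** *Let $U\subseteq Z$ be open. Suppose that step functions $f,f'$ agree on $U$ wherever both are defined. Let $W_0$ be the union of those walls of $f$ whose direction occurs among the walls of $f'$. Then $f$ extends to a locally constant function on $U\setminus W_0$.*

*Proof.* Let $W,W'$ be the unions of the walls of $f,f'$, and take a chart $U_1\subseteq U\setminus W_0$. The two functions glue to a locally constant function on $U_1\setminus(W\cap W')$. No wall of $f$ that meets $U_1$ is parallel to a wall of $f'$. Hence $U_1\cap W\cap W'$ lies in finitely many affine subspaces of codimension 2, and its complement in the convex set $U_1$ is connected. So $f$ takes a single value on $U_1\setminus W$, and we extend it by that value. ∎

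### A.3 Short Witnesses

The next argument is in the spirit of work on automata over almost periodic words (Muchnik et al., 2003).

**Lemma A.3.** *Suppose an automaton's clock is recurrent from $n_0$. There is an $\ell$ such that, for all states $p,q$ and all $n\ge n_0$, if $L(p,n)\ne L(q,n)$ then they differ on a string of length at most $\ell$.*

*Proof.* Let $\mathcal X$ consist of the subsets of $Q\times Q$ and an absorbing element $\bot$. A clock value $(\delta,F)$ acts on $\mathcal X$ as follows. It sends $X$ to $\bot$ if $F$ contains exactly one component of some pair in $X$. Otherwise it sends $X$ to

$$\{(\delta(p,\sigma),\delta(q,\sigma)):(p,q)\in X,\ \sigma\in\Sigma\}.$$

Then $L(p,n)$ and $L(q,n)$ differ on a string of length at most $k$ exactly when $c_n\cdots c_{n+k}$ sends $\{(p,q)\}$ to $\bot$.

Among the blocks of the tail, choose $b$ so that the image $\mathcal X\cdot b$ is smallest. If $bb'$ is also a block, then $b'$ sends no element of $\mathcal X\cdot b$ other than $\bot$ to $\bot$, since the image would shrink. A run that has not reached $\bot$ by the end of an occurrence of $b$ therefore never does. Choose $\ell$ so that every block of length $\ell+1$ contains $b$. ∎

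## B Proofs: Characterizing $\mathbf{SMAT}[\Theta]$

### B.1 Logic and Ordered Automata

This is the clocked version of the equivalence between $\mathbf{LTL}[\mathbf P]$ and partially ordered automata (Li and Cotterell, 2025).

**Lemma B.1.** *For every predicate algebra $\mathcal B$, ordered $\mathcal B$-automata recognize exactly $\mathbf{LTL}[\mathbf P,\mathcal B]$.*

*Proof.* Given a formula, let the state at time $n$ be the set of its subformulas $\mathbf P\psi$ that hold at position $n+1$. This set only grows, so any linear extension of inclusion orders the states. The transition function and the accepting set at time $n$ depend only on the predicates at $n+1$.

Conversely, given an automaton, let $\mu_{p,q}$ hold at position $n$ when $\delta_{n-1}(p,w_n)=q$. This is a Boolean combination of atoms. By induction along the order, define

$$\mathrm{entered}_q=\mathbf P\bigvee_{p<q}(\mathrm{at}_p\wedge\mu_{p,q}),\qquad \mathrm{at}_q=\mathrm{entered}_q\wedge\neg\mathbf P(\mathrm{entered}_q\wedge\neg\mu_{q,q}),$$

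except that $\mathrm{entered}_q=\top$ for the initial state. No state is re-entered, so $\mathrm{at}_q$ holds at $n$ exactly when the state at time $n-1$ is $q$. The language is defined by $\bigvee_q(\mathrm{at}_q\wedge[q\in F_{n-1}])$. ∎

### B.2 Upper Bounding $\mathbf{SMAT}[\Theta]$

Call $(x_n,\widehat R_n)$ the *type* of position $n$ at a layer. Li et al. (2026, Lemma 5.1) prove that there is a threshold, depending only on the precision regime, with the following property. The next representation at $n$ is a function of its type and of the number of earlier positions of each type, capped at the threshold.

Let the state at time $n$ list these capped counts over positions $0,\dots,n$, for all layers. The state, the next symbol and $\widehat R_{n+1}$ determine the types at position $n+1$, layer by layer. They therefore determine the next state or, if the symbol is EOS, the output.

The counts never decrease, so the automaton is ordered. The sequence $\widehat R_n$ is $\mathcal B(\Theta)$-measurable, because $\operatorname{rd}$ is monotone and sine and cosine are piecewise monotone. ∎

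### B.3 Lower Bounding $\mathbf{SMAT}[\Theta]$

Fix a formula of $\mathbf{LTL}[\mathbf P,\mathcal B(\Theta)]$. Finite sets of positions are definable from the formulas $\mathbf P^k\top$. It therefore suffices to compute $\mathbf P$ exactly, and each arc predicate at all but finitely many positions.

**The rounded circle.** Let $\Phi\subset\mathbb T$ be a finite set containing the endpoints of the formula's arcs, the multiples of $\pi/2$, and all multiples of each rational $\theta_d$. Let $\mathbb F_0$ consist of the multiples of $1/100$ in $[-1,1]$ and the numbers $\cos\varphi,\sin\varphi$ for $\varphi\in\Phi$.

We round downward, and every value added to $\mathbb F$ later will lie outside $[-1,1]$. The first column of the rounded rotation by $x$ is

$$r(x)=(\operatorname{rd}\cos x,\ \operatorname{rd}\sin x)\ne0.$$

It takes finitely many values. Its **ray** is the set of its positive multiples.

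*Claim. If $x,y$ are distinct points of $\Phi$, or lie in distinct components of $\mathbb T\setminus\Phi$, then $r(x)$ and $r(y)$ have different rays.*

On $\Phi$ the rounding of this column is exact, which settles the first case. Since $\operatorname{rd}t\ge0$ exactly when $t\ge0$, different open quadrants give different rays.

It remains to consider $x,y$ in one open quadrant, with some $\varphi\in\Phi$ strictly between them. Then $\cos\varphi\in\mathbb F_0$ lies strictly between $\cos x$ and $\cos y$. Hence $|\operatorname{rd}\cos x|$ and $|\operatorname{rd}\cos y|$ are strictly ordered in the same way as $|\cos x|$ and $|\cos y|$. The same holds for the sines. Within a quadrant, $|\cos|$ and $|\sin|$ move in opposite directions. One coordinate of $r$ thus grows in absolute value while the other shrinks, which proves the claim.

An irrational $\theta_d$ has $n\theta_d\in\Phi$ only finitely often. By the claim, each arc predicate agrees with a function of the ray of $r(n\theta_d)$ at all but finitely many positions.

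**Reading the ray.** Every head below uses one rotary pair and sets the others to zero. Its value is 1 at BOS and 0 elsewhere. If the BOS score exceeds all others by a large enough margin, the head returns exactly 1. If some other score exceeds the BOS score by that margin, it returns exactly 0. Both statements hold under either summation rule.

Choose a finite nonempty set $A=-A\subset\mathbb R^2$ of vectors, none orthogonal to any $r(x)$, such that the signs of $\langle a,r(x)\rangle$ for $a\in A$ determine the ray. Let $C$ be a large constant. For each $d$ and each $a\in A$, the first layer has a head on pair $d$. Before rotation, its query is $(C,0)$, and its key is $Ca$ at BOS and 0 elsewhere.

Since $\widehat R_0$ is the identity, BOS scores $C^2\langle a,r(n\theta_d)\rangle$ and all other positions score 0. For $n\ge2$, the head reports whether this inner product is positive. At $n=1$ all heads return 1. This identifies position 1, because $A=-A$, and the rays there are constants. After one layer, every position $n\ge1$ knows all its rays.

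**Computing $\mathbf P$.** Let $\gamma_n$ be the argument of the ray of $r(n\theta_1)$, and put $u_n=(\cos\gamma_n,-\sin\gamma_n)$. Rounding changes each matrix entry by less than $1/100$. Hence $\gamma_n$ is within $0.015$ of $n\theta_1$, and the rounded block is within $0.02$ of the ideal block in operator norm. The rounded block therefore maps $u_n$ to within $0.035$ of $(1,0)$. Any two such images have inner product greater than $0.9$.

Suppose that $\psi$ has been computed. On pair 1, use the query $Cu_n$. Use the key $Cu_j$ where $\psi$ holds, $-Cu_j$ where it fails, and 0 at BOS. Then BOS scores 0, positions satisfying $\psi$ score above $0.9C^2$, and the others score below $-0.9C^2$. The head returns the truth value of $\neg\mathbf P\psi$. Boolean connectives are position-wise, which completes the induction on formulas.

**Choosing $C$ and $\mathbb F$.** Every query entry, key entry and score above is $C$ or $C^2$ times an element of a finite set that does not depend on $C$. Let $\epsilon$ be the least positive element of $\mathbb F_0$. Choose $C$ so that all these numbers, when nonzero, exceed $\ln(1/\epsilon)>1$ in absolute value.

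Let $\mathbb F$ consist of $\mathbb F_0$, these numbers and $\pm\infty$. Round downward, except that reals above the largest finite element go to $\infty$. Queries, keys and scores are then computed without further error, and the exponential of each losing margin rounds to 0. This proves Theorem 1. ∎

## C Proofs: The Spectrum

### C.1 Traces

*Proof of Lemma 3.* **Forward.** Take an ordered $\mathcal B$-automaton for $L$. On any infinite string, its state is eventually a constant $q$. The trace for $v$ then differs from $\{n:v\in L(q,n)\}$ by a finite set. Membership in the latter set depends only on $c_n,\dots,c_{n+|v|}$, so the trace lies in $\mathcal B$.

**Reverse.** By Theorem 1 and Lemma A.1, $L$ has an ordered automaton $\mathcal A$ whose clock is recurrent from some $n_0$. This clock need not be $\mathcal B$-measurable.

*Persistent states.* Call $q$ **persistent** if, for every $n\ge n_0$, some symbol $\sigma$ has $\delta_n(q,\sigma)=q$. Choose $R$ so that every clock value of the tail occurs in each of its blocks of length $R$. From time $n_0$ on, any run leaves a non-persistent state within $R$ steps. With $T=|Q|R$, every run is therefore in a persistent state at least once in any $T+1$ consecutive times from $n_0$ on.

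Let $Q_*$ be the set of persistent states that are reachable at some time $\ge n_0$. Each remains reachable at all later times. Choose $n_1>n_0$ at which all of them are reachable. For $q\in Q_*$, some infinite string keeps $\mathcal A$ in $q$ from time $n_1$ on. By the hypothesis on traces,

$$\{m\ge n_1:v\in L(q,m)\}\in\mathcal B\qquad\text{for all }q\in Q_*\text{ and all }v. \tag{1}$$

*Tests.* For $p,q\in Q_*$ and a string $u$, put

$$E(q,u,p)=\{m\ge n_1:u^{-1}L(q,m)=L(p,m+|u|)\}.$$

Both languages in this equation are accepted from states of $\mathcal A$ at time $m+|u|$. By Lemma A.3, they are equal exactly when they agree on strings of length at most $\ell$. By (1) and closure under shifts, $E(q,u,p)\in\mathcal B$.

*The new automaton.* It stores the input until the first time $n\ge n_1$ at which $\mathcal A$ is in a persistent state $q$, and then enters $(q,\varepsilon)$. This happens by time $n_1+T$, so a finite table suffices.

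Its remaining states are pairs $(q,u)$ with $q\in Q_*$ and $|u|\le T$. In state $(q,u)$ at time $n$, put $m=n-|u|$. The automaton accepts if $u\in L(q,m)$. On reading $\sigma$, it applies the first available rule:

1. If $u=\varepsilon$ and $m\in E(q,\sigma,q)$, stay in $(q,\varepsilon)$.
2. If $m\in E(q,u\sigma,p)$ for some $p>q$ in $Q_*$, move to $(p,\varepsilon)$ for the least such $p$.
3. Move to $(q,u\sigma)$.

Each rule preserves the invariant that the input $w$ read so far satisfies $w^{-1}L=u^{-1}L(q,m)$.

We check that the buffer never overflows. Suppose rule 3 is applied, and run $\mathcal A$ on $u\sigma$ from state $q$ at time $m$. Rule 1 failed on the first symbol, so this run leaves $q$ at once. If it then visited a persistent state $p$, we would have $p\in Q_*$ and $p>q$, and rule 2 would have applied at that moment. The run thus spends $|u\sigma|$ consecutive times in non-persistent states, which gives $|u\sigma|\le T$.

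The cases $m<n_1$ and rule 3 with $|u|=T$ never arise. We define them as self-loops, rejecting when $m<n_1$. The resulting clock is $\mathcal B$-measurable.

Order the stored prefixes first, by length. Then order the pairs $(q,u)$ by $q$ and next by $|u|$, breaking ties arbitrarily. No transition goes down in this order, so Lemma B.1 gives $L\in\mathbf{LTL}[\mathbf P,\mathcal B]$. ∎

### C.2 Sets of Positions

*Proof of Lemma 4.* Let $S\in\mathcal B(\Theta)$.

**The directions are well defined.** Given two representatives on $Z(\Theta)$, Lemma A.2 produces one that uses only their common directions. Hence there is a least set of directions, which we temporarily call $\Lambda_\Theta(S)$.

Let $\Theta$ be a subtuple of a schedule $\Xi$, and let $H$ be the kernel of the projection. Lifting shows that $\Lambda_\Xi(S)\subseteq\Lambda_\Theta(S)$.

For the converse, apply Lemma A.2 to a lifted representative and to an optimal representative on $Z(\Xi)$. The resulting extension has walls that use coordinates of $\Theta$ and have directions in $\Lambda_\Xi(S)$. It is $H$-invariant, because it is locally constant and extends an $H$-invariant function with dense domain. It is therefore a lift, and $\Lambda_\Theta(S)\subseteq\Lambda_\Xi(S)$. Any two schedules are subtuples of their concatenation, so $\Lambda(S)$ depends only on $S$.

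**The group is well defined.** Let $f$ represent $S$ on any $Z(\Xi)$. Its discontinuities have measure zero, so (F1) gives

$$\widehat S(\eta)=\int_{Z(\Xi)}f(z)\,e^{-\mathrm i\chi_\eta(z)}\,dz\qquad\text{for }\eta\in G(\Xi). \tag{2}$$

Taking $\Xi=(\Theta,\lambda)$ shows that the limit $\widehat S(\lambda)$ exists for every $\lambda$.

**Necessity.** Suppose $S\in\mathcal B(\Theta')$. Then $S$ has a representative on $Z(\Theta')$, so $\Lambda(S)\subseteq\Lambda(\Theta')$. For $\lambda\notin G(\Theta')$, lift this representative to $Z(\Theta',\lambda)$. The lift is invariant under the kernel of the projection, while $\chi_\lambda$ does not vanish on that kernel, by (F2). The integral in (2) is therefore zero. Hence $G(S)\subseteq G(\Theta')$.

**Sufficiency.** Suppose both inclusions hold. Work on $Z=Z(\Theta,\Theta')$, with coordinates $z_d$ and $z'_e$, and let $H$ be the kernel of the projection to $Z(\Theta')$. Choose a representative $f$ whose walls have directions in $\Lambda(\Theta')$.

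Consider a wall $z_d=c$ of $f$. We have $a\theta_d=b\theta'_e$ for some $e$ and some nonzero integers $a,b$. Then $az_d=bz'_e$ throughout $Z$. The wall is thus contained in the finitely many walls $z'_e=c'$ with $bc'=ac$. After restricting $f$, we may assume that all its walls use coordinates of $\Theta'$.

By (2), (F2) and $G(S)\subseteq G(\Theta')$, the Fourier coefficients of $f$ are supported on characters that vanish on $H$. For each $h\in H$, it follows that $f(z+h)=f(z)$ almost everywhere. By local constancy, this holds on the whole domain. So $f$ is the lift of a step function on $Z(\Theta')$, and Lemma A.1 gives $S\in\mathcal B(\Theta')$. ∎

*Proof of Theorem 2.* Choose $\Xi$ with $L\in\mathbf{SMAT}[\Xi]$. By Theorem 1 and Lemma 3, all traces of $L$ lie in $\mathcal B(\Xi)$. The spectrum is therefore defined, with $G(L)\subseteq G(\Xi)$ finitely generated and $\Lambda(L)\subseteq\Lambda(\Xi)$ finite. By the same two results, $L\in\mathbf{SMAT}[\Theta]$ exactly when all traces lie in $\mathcal B(\Theta)$. Lemma 4 turns this into the stated condition. ∎

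### C.3 Consequences

*Proof of Corollary 5.* **Part 1.** The "if" direction follows from Theorem 2. For the converse, take an angle $\theta$ of $\Theta$. Put $S_\theta=\{n:n\theta\in[0,\pi)\}$ if $\theta$ is irrational, and $S_\theta=\{n:n\theta=0\}$ if $\theta$ has finite order $k$. The language $L_\theta=\{w:|w|\in S_\theta\}$ lies in $\mathbf{SMAT}[(\theta)]\subseteq\mathbf{SMAT}[\Theta]$ and has $S_\theta$ as a trace.

The value $|\widehat{S_\theta}(\theta)|$ is $1/\pi$ in the first case and $1/k$ in the second. Hence $\theta\in G(L_\theta)$.

A step function without walls is constant on each component of $Z$. A set with $\Lambda(S)=\emptyset$ is therefore eventually periodic, and $G(S)$ contains only rational angles. So for irrational $\theta$, the set $\Lambda(S_\theta)$ is nonempty and consists of the direction of $\theta$. Applying Theorem 2 to each $L_\theta$ and $\Theta'$ gives both inclusions.

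**Part 2.** The traces of a language in both classes lie in the predicate algebra $\mathcal B(\Theta)\cap\mathcal B(\Theta')$, so Lemma 3 applies. The other inclusion follows from Theorem 1.

**Part 3.** A language in both classes has $\Lambda(L)=\emptyset$. As shown above, $G(L)$ then contains only rational angles. The rational angles of $G(\Theta)\cap G(\Theta')$ form a finite group, generated by $2\pi/m$. By Theorems 2 and 1, $L\in\mathbf{SMAT}[(2\pi/m)]=\mathbf{LTL}[\mathbf P,\mathtt{MOD}_m]$. The converse follows from part 1. ∎

*Proof of Proposition 6.* The lengths accepted by a transformer with schedule $\Theta$ form a trace $S'\in\mathcal B(\Theta)$. If $\lambda\notin G(\Theta)$, then $\widehat{S'}(\lambda)=0$. The density of $S\triangle S'$ is at least $|\widehat S(\lambda)-\widehat{S'}(\lambda)|=|\widehat S(\lambda)|$.

Now suppose $G(S)\subseteq G(\Theta)$. Represent $S$ by $f$ on $Z(\Xi)$, for some $\Xi$ that extends $\Theta$. By (2) and (F2), $f$ agrees almost everywhere with the lift of the indicator of a measurable subset of $Z(\Theta)$. Approximate that subset in measure by a finite union of boxes. This defines a set $S'\in\mathcal B(\Theta)$, and by (F1) the density of $S\triangle S'$ equals the approximation error. Theorem 1 provides a transformer for $S'$. ∎

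*Proof of Corollary 7.* Since $\pi$ is transcendental, the real algebraic numbers embed in $\mathbb T$. We may therefore compute groups and directions in $\mathbb R$.

Positive real roots of rational numbers with pairwise irrational ratios are linearly independent over $\mathbb Q$ (Besicovitch, 1940; Mordell, 1953). Hence the rational lines spanned by the directions of $\Theta$ and $\Theta'$ form a direct sum, and

$$G(\Theta)=\bigoplus_{\gamma\in\operatorname{red}\Theta}\mathbb Z\gamma,\qquad G(\Theta')=\bigoplus_{\gamma\in\operatorname{red}\Theta'}\mathbb Z\gamma.$$

Inclusion and intersection of these groups can be computed one direction at a time. Parts 1 and 2 now follow from Corollary 5(1), since a schedule needs one angle for each of its directions. Part 3 follows from Theorem 2, because $G(\Theta'')=G(\Theta)\cap G(\Theta')$ and $\Lambda(\Theta'')=\Lambda(\Theta)\cap\Lambda(\Theta')$. ∎

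## D Proofs: Finite-State Machines

We prove Theorem 8. Adding the angle 0 to $\Theta$ changes nothing, so we regard $\Theta_0$ as a subtuple of $\Theta$.

### D.1 From $\mathbf{REG}[\Theta_0]$ to the Intersection

The inclusion in $\mathbf{REG}[\Theta]$ is immediate. For an irrational $\theta$ in $\Theta_0$, choose $\theta'$ in $\Theta'$ and integers $a>0$, $b\ne0$ with $a\theta=b\theta'$. Arc predicates for the angle $a\theta$ then lie in $\mathcal B(\Theta')$.

Let $y_n\in[0,2\pi)$ represent $na\theta$. Then $n\theta$ is represented by $(2\pi j_n+y_n)/a$ for a unique $j_n\in\{0,\dots,a-1\}$. Given $j_n$, each arc condition on $n\theta$ is a Boolean combination of arc conditions on $y_n$. This includes the conditions that determine $j_{n+1}$. A $\mathcal B(\Theta')$-automaton can therefore keep $j_n$ in its state for each $\theta$, and so simulate any $\mathcal B(\Theta_0)$-automaton.

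### D.2 From the Intersection to $\mathbf{REG}[\Theta_0]$

Let $L$ be recognized by a $\mathcal B(\Theta)$-automaton $\mathcal A$ and a $\mathcal B(\Theta')$-automaton $\mathcal A'$. Work on $Z=Z(\Theta,\Theta')$ with generator $g$. Let $\operatorname{pr}\colon Z\to Z(\Theta_0)$ be the projection, and put $g_0=\operatorname{pr}(g)$.

**Starting from any phase.** Choose $\xi\in V$ whose coordinates at all irrational angles are nonzero. Extend every step function to all of $Z$ by

$$f(z)=\lim_{t\downarrow0}f(z+t\xi).$$

This extension commutes with translations and pointwise operations. It also has the following property.

$(*)$ The values that finitely many extended step functions take at $z$ are also taken, jointly, on a nonempty open subset of any neighborhood of $z$.

Let $c$ and $c'$ be lifted representatives of the two clocks. Choose $n_0$ from which both are valid and both clocks are recurrent. Write $L(q,z)$ for the language that $\mathcal A$ accepts from $q$ under the clock $c(z),c(z+g),\dots$, and define $L'(q',z)$ likewise. For each string $v$, the map $z\mapsto[v\in L(q,z)]$ is an extended step function whose walls use coordinates of $\Theta$.

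By $(*)$, every finite clock block that starts at $z$ also occurs at some time $n\ge n_0$. Lemma A.3 therefore gives an $\ell$ such that, for all $p,q,z$,

$$L(p,z)=L(q,z)\iff\text{they agree on all strings of length at most }\ell. \tag{3}$$

**Choosing a chart.** Let $D_{q,q'}$ be the set of points $ng$, $n\ge n_0$, such that some string of length $n$ leads $\mathcal A$ to $q$ and $\mathcal A'$ to $q'$. By shrinking a chart finitely many times, we obtain a chart $U$ such that each $D_{q,q'}$ is either dense in $U$ or disjoint from $U$. Let $Q_*$ contain the states $q$ for which some $D_{q,q'}$ is dense in $U$.

*Claim 1. For $q\in Q_*$ and $z\in U$, the language $L(q,z)$ depends only on $y=\operatorname{pr}(z)$. Call it $K_q(y)$. For each $v$, the condition $v\in K_q(y)$ is given on $\operatorname{pr}(U)$ by a Boolean combination of arc conditions on $y$.*

Choose $q'$ with $D_{q,q'}$ dense in $U$. At each point $z$ of this set, $L(q,z)$ and $L'(q',z)$ both equal $w^{-1}L$ for some $w$. So the step functions $[v\in L(q,\cdot)]$ and $[v\in L'(q',\cdot)]$ agree on $U$ away from their walls.

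By Lemma A.2, the first is locally constant on $U$ away from finitely many walls that use coordinates of $\Theta_0$. These walls cut $U$ into convex cells. The value at $z$ is the value on the cell containing $z+t\xi$ for small $t>0$. That cell is determined by half-open arc conditions on $\operatorname{pr}(z)$, which proves the claim.

*Claim 2. Suppose $q\in Q_*$, $z\in U$, $z+kg\in U$ and $|u|=k$. Then the state $p$ that $\mathcal A$ reaches on $u$, starting from $q$ at phase $z$, lies in $Q_*$.*

Choose $q'$ as above. By $(*)$, there is a point $ng\in D_{q,q'}\cap U\cap(U-kg)$ at which the next $k$ clock values of $\mathcal A$ are the same as at $z$. Appending $u$ to a string that witnesses $ng\in D_{q,q'}$ shows that $(n+k)g\in D_{p,p'}$ for some $p'$. This set meets $U$, so it is dense in $U$, which proves the claim.

**Checkpoints.** Choose a nonempty open set $U'$ whose closure lies in $U$. Since $\operatorname{pr}(U)$ is open, there is a finite union $Y$ of boxes, intersected with $Z(\Theta_0)$, such that $\operatorname{pr}(U')\subseteq Y$ and $\overline Y\subseteq\operatorname{pr}(U)$.

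By (F1), the open sets

$$O_k=\operatorname{pr}\big(U\cap(U'-kg)\big),\qquad k\ge1,$$

cover $\operatorname{pr}(U)$. By compactness of $\overline Y$, we can partition $Y$ into finitely many sets $Y_k\subseteq O_k$, each defined by a Boolean combination of arc conditions.

Let $y\in Y_k$, $q\in Q_*$ and $|u|=k$. Choose $z\in U$ with $\operatorname{pr}(z)=y$ and $z+kg\in U'$. Then $y+kg_0\in Y$. By the two claims, some $p\in Q_*$ satisfies

$$u^{-1}K_q(y)=K_p(y+kg_0). \tag{4}$$

For any candidate $p\in Q_*$, both sides of (4) are languages of states of $\mathcal A$ at phase $z+kg$. By (3) and Claim 1, whether (4) holds is decided on $Y_k$ by a Boolean combination of arc conditions on $y$.

**The new automaton.** Choose $n_1\ge n_0$ with $n_1g\in U'$. After any string $w$ of length $n_1$, the state $q$ of $\mathcal A$ lies in $Q_*$, and $w^{-1}L=K_q(n_1g_0)$. The new automaton handles the first $n_1$ symbols with a finite table and then enters $(q,\varepsilon)$.

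In state $(q,u)$ at time $n$, put $y=(n-|u|)g_0$. We maintain the invariant that $y\in Y$ and that the input $w$ read so far satisfies $w^{-1}L=u^{-1}K_q(y)$. The automaton accepts if $u\in K_q(y)$.

It appends each symbol to $u$ until $|u|$ reaches the number $k$ with $y\in Y_k$. At that moment it moves to $(p,\varepsilon)$, where $p$ is the first state, in a fixed enumeration, that satisfies (4). This preserves the invariant.

The buffer is bounded because there are finitely many sets $Y_k$. Every decision is a Boolean combination of arc conditions on a bounded shift of $ng_0$. Hence $L\in\mathbf{REG}[\Theta_0]$.

### D.3 Consequences

A $\mathcal B((0))$-measurable clock is eventually constant, so $\mathbf{REG}[(0)]$ is the class of regular languages. This gives the statement about schedules with no common direction.

If $\Lambda(\Theta)\subseteq\Lambda(\Theta')$, the construction of D.1 supplies every irrational angle of $\Theta$, and a finite counter supplies each rational one. So $\mathbf{REG}[\Theta]\subseteq\mathbf{REG}[\Theta']$.

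Conversely, suppose an irrational angle $\theta$ of $\Theta$ has its direction outside $\Lambda(\Theta')$. The language $L_\theta$ of C.3 lies in $\mathbf{REG}[(\theta)]\subseteq\mathbf{REG}[\Theta]$. It is not regular, because $S_\theta$ is not eventually periodic. Since $(\theta)$ and $\Theta'$ share no direction, $L_\theta\notin\mathbf{REG}[\Theta']$. ∎
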